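\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\sX}{\mathsf X}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\todis}{\stackrel{d}{\to}}

\title{The Critical Scale Constraint for Maximum Likelihood in Competing Accelerated Failure Time Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competing accelerated failure time models describe a survival time as the earliest of several latent times. Their likelihood can be unbounded, and the existing asymptotic theory for its maximiser assumes a compact parameter set of fixed dimension. For the competing Weibull and log-normal models, we constrain only the scale parameters, by a lower bound $\varsigma_n$, and determine the critical exponent of this bound, including its constant. The critical value of $\log(1/\varsigma_n)$ is $n\min_S K_S/d_S$, where $K_S$ is the Kullback--Leibler cost of removing a set $S$ of competing factors and $d_S$ counts their regression coefficients. Below this value, the estimator is strongly consistent without covariate moments and asymptotically normal under second moments. Above it, the estimator is inconsistent for a class of designs that includes Gaussian covariates. For Gaussian covariates the same threshold holds with $d=o(n)$ coefficients, and below it the error is $O_p(\sqrt{d/n})$. We also give an explicit necessary and sufficient condition for identifiability together with nonsingular information.
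\end{abstract}

\begin{center}
\textbf{Keywords:} competing risks, unbounded likelihood, growing dimension, random polytopes
\end{center}

\section{Introduction}

A failure is often the first of several possible events, with no record of which one occurred. The competing accelerated failure time (cAFT) model of \citet{wang}, a survival version of max-linear regression \citep{cui}, gives each latent time its own regression, called a competing factor (CF). Conclusions about individual CFs depend on the behaviour of the maximum likelihood estimator (MLE). The main result of \citet[Theorem 3.1]{wang} is that the MLE is consistent and asymptotically normal. It requires a compact parameter set and a fixed number of light-tailed covariates, and it assumes identifiability and nonsingular Fisher information.

Compactness cannot simply be dropped. \citet{fg} showed that the likelihood is already unbounded for the minimum of an exponential and a Weibull variable. The same difficulty is familiar from finite mixtures, where the work closest to ours is that of \citet{tt05,tt06}. They proved consistency when the scales are bounded below by $\exp(-n^a)$ with $0<a<1$, and observed that consistency can fail if the bound falls too quickly. \citet{ctz} used penalties for the same purpose. Recent likelihood theory covers censored regression on compact sets \citep{kd} and unrestricted Fr\'echet regression \citep{rs}. For uncensored maxima of noisy linear models with Gaussian covariates, \citet{cdiz}, \citet{gm} and \citet{zhou} construct algorithms that recover the slopes. None of these works locates the point at which the cAFT likelihood breaks down.

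This paper locates that point and makes three contributions. First, we replace compactness by a floor on the scales and find its critical exponent, with a matching inconsistency theorem. The light-tail assumption is also removed. Second, for Gaussian covariates we obtain the same threshold with $d=o(n)$ coefficients, together with the rate $\sqrt{d/n}$. Asymptotic normality holds if $d=O(n^a)$ for some $a<1/2$. Third, we reduce identifiability and nonsingularity to a condition on the supports of the true slopes.

Section \ref{sec:model} introduces the model, and Section \ref{sec:est} defines the estimator and states the results. Examples follow in Section \ref{sec:ex} and open questions in Section \ref{sec:end}. Appendix A contains the regularity conditions and the proofs.

\section{Model Specification}\label{sec:model}

Fix $L\ge2$ and write $[L]=\{1,\dots,L\}$. The $l$-th CF uses the coordinates of $X\in\R^p$ in a set $A_l$ of size $p_l\ge1$. The log survival time is
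\[
\widetilde Y=\min_{l\in[L]}\{\mu_l(X)+\sigma_l\epsilon_l\},\qquad \mu_l(x)=\alpha_l+\beta_l^\top x,
\]
where $\beta_l\in\R^p$ vanishes outside $A_l$. The errors are independent with a common law, either standard Gumbel for minima (competing Weibull) or standard normal (competing log-normal). We write $f$, $\bar F$, $h=f/\bar F$ and $H=-\log\bar F$ for their density, survival function, hazard and cumulative hazard. The vector $\theta$ collects the free entries of all $(\alpha_l,\beta_l,\sigma_l)$, and $\theta_0$ is its true value. Put
\[
q_l=p_l+1,\qquad d_S=\sum_{l\in S}q_l\quad(S\subset[L]),\qquad d=d_{[L]}.
\]

The log censoring time $U\in(-\infty,\infty]$ may depend on $X$, and the errors are independent of $(X,U)$. We observe $n$ independent copies $O_i$ of $O=(X,Y,\delta)$, where $Y=\min(\widetilde Y,U)$ and $\delta=\mathbb I(\widetilde Y<U)$.

The \emph{submodel} $(\theta,R)$ keeps only the CFs in $R\subset[L]$. With $z_l=\{y-\mu_l(x)\}/\sigma_l$, its likelihood contribution is
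\begin{equation}\label{eq:g}
g_{\theta,R}(x,y,1)=\sum_{l\in R}\frac{f(z_l)}{\sigma_l}\prod_{j\in R\setminus\{l\}}\bar F(z_j),\qquad
g_{\theta,R}(x,y,0)=\prod_{l\in R}\bar F(z_l).
\end{equation}
For $R\ne\emptyset$ this is a probability density with respect to a measure $\nu$ determined by the law of $(X,U)$. For $R=\emptyset$ its integral is at most one. We write $g_\theta=g_{\theta,[L]}$ and $g_0=g_{\theta_0}$, and denote the Fisher information at $\theta_0$ by $\I$.

\section{Estimation and Asymptotic Theory}\label{sec:est}

\subsection{Estimation with a floor on the scales}

Let $\ell_n(\theta)=\sum_i\log g_\theta(O_i)$ and
\[
\Theta_n=\{\theta:\ \sigma_l\ge\varsigma_n\text{ for all }l\},
\]
where throughout $\varsigma_n>0$ and $\limsup_n\varsigma_n/\min_l\sigma_{0l}<1$. Intercepts and slopes are unrestricted, and the scales have no upper bound. The function $\ell_n$ is bounded above on $\Theta_n$. Let $\widehat\theta_n$ be a measurably chosen maximiser if one exists, and otherwise a point whose log-likelihood is within $1$ of the supremum.

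\subsection{The critical floor}

Since the coefficients may diverge, we need their limits. A \emph{limit model} $\M$ consists of a set $R\subset[L]$ and, for each $l\in R$, a scale $\sigma_l\in(0,\infty)$ and a location $\mu_l:\R^p\to[-\infty,\infty]$ that is a pointwise limit of affine functions of $x_{A_l}$. Eq.~\eqref{eq:g}, extended by continuity, defines $g_\M$. Fatou's lemma gives $\int g_\M\,d\nu\le1$. Hence
\[
D(\M)=\E\log(g_0/g_\M)\in[0,\infty],
\]
and $D(\M)=0$ exactly when $g_\M=g_0$ almost surely. Define
\begin{equation}\label{eq:crit}
K_S=\inf\{D(\M):\M\text{ has no CF in }S\},\qquad
c_*=\min_{\emptyset\ne S\subset[L]}\frac{K_S}{d_S}.
\end{equation}
Here $K_{[L]}=\infty$. If $X$ has a density, the infimum may be taken over ordinary submodels (Appendix A.2).

The ratio in Eq.~\eqref{eq:crit} compares a loss with a gain. A CF with a tiny scale must have its hyperplane $\mu_l$ essentially above all the data, so it no longer helps to fit the bulk of the sample. Giving up the CFs in $S$ costs about $nK_S$ in log-likelihood. However, the $l$-th hyperplane may touch $q_l$ observed failures, and each contact gains about $\log(1/\varsigma_n)$.

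Rarely winning CFs make $c_*$ small. Let $\eta_S$ be the share of the true hazard at $(X,Y)$ due to $S$, that is, the sum over $S$ of the winning probabilities of \citet{wang}. Deleting $S$ from the true model gives
\[
K_S\le\E\big[\delta\{-\log(1-\eta_S)-\eta_S\}\big],
\]
because $\delta\eta_S$ and $\sum_{l\in S}H(z_l)$ both have mean equal to the probability of an observed failure from $S$. Since $|\log h(z)|\le C(1+z^2)$, it follows that $c_*<\infty$ when $\E\norm X^2<\infty$.

\subsection{Theoretical Results}

The conditions are stated in Appendix A.1. In brief, B1 is identifiability in a fixed model, and B2 asks for second moments and nonsingular information. Condition B3 describes Gaussian covariates with $d=o(n)$. Condition B4 is a design condition used only for the converse.

\begin{theorem}\label{thm:fixed}
Under B1 we have $c_*>0$. If
\[
\limsup_{n\to\infty}n^{-1}\log(1/\varsigma_n)<c_*,
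\]
then almost surely the maximum over $\Theta_n$ is attained for all large $n$ and $\widehat\theta_n\to\theta_0$. If B2 also holds, then
\[
\sqrt n(\widehat\theta_n-\theta_0)\todis\mathcal N(0,\I^{-1}).
\]
\end{theorem}

Thus every floor with $\log(1/\varsigma_n)=o(n)$ works, without knowledge of $c_*$. The proof also applies to maximisation over a fixed compact set containing $\theta_0$, as an interior point if normality is wanted. There, identifiability within that set can replace B1. This recovers Theorem 3.1 of \citet{wang} for both error laws, under weaker tail assumptions.

In the next theorem the model, and hence $c_*$, depends on $n$.

\begin{theorem}\label{thm:grow}
Under B3 we have $c_*\asymp1/d$. If
\[
\limsup_{n\to\infty}\frac{\log(1/\varsigma_n)}{nc_*}<1,
\]
then the maximum is attained with probability tending to one, and $\norm{\widehat\theta_n-\theta_0}=O_p(\sqrt{d/n})$. If in addition $d=O(n^a)$ for some $a<1/2$, then for any deterministic $v_n\ne0$,
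\[
\frac{\sqrt n\,v_n^\top(\widehat\theta_n-\theta_0)}{(v_n^\top\I^{-1}v_n)^{1/2}}\todis\mathcal N(0,1).
\]
\end{theorem}

The constant in both theorems is sharp.

\begin{theorem}\label{thm:sharp}
Assume either B1 and B4, or B3. If
\[
\limsup_{n\to\infty}\frac{\log(1/\varsigma_n)}{nc_*}>1,
\]
then $\widehat\theta_n$ is inconsistent. More precisely, there are $c>0$ and a subsequence along which
$\liminf\PP(\min_l\widehat\sigma_l<s)\ge c$ for every $s>0$. Under B3 one can take $c=1$.
\end{theorem}

The last result makes B1 and B2 explicit. Consider the following condition:
\begin{equation}\label{eq:perm}
\text{the identity is the only permutation $\pi$ with }\operatorname{supp}\beta_{0l}\subset A_{\pi(l)}\text{ for all }l.
\end{equation}

\begin{theorem}\label{thm:id}
Let the model be fixed, and suppose that either
\begin{enumerate}
\item[(i)] the law of $X$ is not singular with respect to Lebesgue measure, or
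\item[(ii)] the $\sigma_{0l}$ are distinct and $X$ is not concentrated on an affine hyperplane.
\end{enumerate}
Then Eq.~\eqref{eq:perm} implies B1. If $\E\norm X^2<\infty$, then B1 and B2 hold together if and only if Eq.~\eqref{eq:perm} holds.
\end{theorem}

Case (ii) allows discrete covariates. Neither case restricts the law of $U$ given $X$.

\section{Examples}\label{sec:ex}

Suppose that the sets $A_l$ are distinct and that $U$ is independent of $X$, with an arbitrary law. Write $1_A$ for the indicator vector of a set $A$.

\emph{Gaussian covariates.} Condition B4 holds for every nonsingular Gaussian $X$. Take $u_l=\pm1_{A_l}$, with the sign chosen so that $\operatorname{Cov}(u_l^\top X,\beta_{01}^\top X)\le0$. The conditional probability of $\{\mu_{01}(X)+\sigma_{01}\epsilon_1<U\}$ given $u_l^\top X=t$ is then positive and nondecreasing in $t$, and this event implies $\delta=1$. The $u_l$ are not parallel, and jointly normal variables with correlation below one are tail independent \citep{sibuya}.

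\emph{Bounded covariates.} Condition B4 also holds if $X$ is supported on a bounded rectangle, with a density bounded above and away from zero. Here $\PP(\delta=1\mid X)$ is bounded below, and we take $u_l=1_{A_l}$. For $l\ne j$, suppose without loss of generality that $k\in A_j\setminus A_l$. On the event $E_j(a)$ of B4, the coordinate $X_k$ lies in an interval that shrinks as $a\downarrow0$, whereas $E_l(a)$ does not involve $X_k$. Comparison with the uniform law gives $\PP\{E_l(a)\cap E_j(a)\}=o(a)$.

\emph{The simulation designs of \citet{wang}.} Their three Weibull designs have Gaussian covariates. The supports of the true slopes are $(\{1\},\{2\},\{3\})$, $(\{1,2,4\},\{1,2\},\{1,2,3\})$ and $(\{1,2\},\{3,4\},\{5,6\})$. In the first two designs the $A_l$ equal these supports, and in the third they are $(\{1,2\},\{2,3,4\},\{4,5,6\})$. Each design satisfies Eq.~\eqref{eq:perm}. Therefore the floor $\varsigma_n=e^{-cn}$ gives a consistent, asymptotically normal MLE for $0<c<c_*$ and an inconsistent one for $c>c_*$.

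Distinct index sets alone do not ensure identifiability. For example, Eq.~\eqref{eq:perm} fails if $A_1=\{1,2\}$, $A_2=\{1,3\}$ and only the first covariate has an effect.

\section{Concluding Remarks}\label{sec:end}

A floor on the scales is the only constraint that the cAFT likelihood needs, and its critical exponent is set by the smallest Kullback--Leibler loss per discarded coefficient. We have not settled the boundary case $\log(1/\varsigma_n)\sim nc_*$, sharpness for discrete covariates, or normality when $d$ is of order $\sqrt n$ or larger. The results concern the global maximiser with $L$ correctly specified. They do not show that the EM algorithm finds it.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix A}

After the conditions in A.1, we treat identifiability in A.2, consistency in A.3, rates and normality in A.4, and sharpness in A.5.

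\subsection*{A.1 Regularity Conditions}

\begin{enumerate}
\item[B1.] The sets $A_l$, the parameter $\theta_0$ and the law of $(X,U)$ do not depend on $n$. The only limit model with $g_\M=g_0$ almost surely has $R=[L]$, $\sigma_l=\sigma_{0l}$ and $\mu_l=\mu_{0l}$ on $\R^p$ for all $l$.

\item[B2.] $\E\norm X^2<\infty$ and $\I$ is nonsingular.

\item[B3.] The model depends on $n$, with $\min_lp_l\to\infty$ and $d/n\to0$. We have $X\sim\mathcal N(0,\Sigma)$, and $U$ is independent of $X$ with a fixed law. For a fixed $c>0$, the eigenvalues of $\Sigma$ and all $\sigma_{0l}$ and $\norm{\beta_{0l}}$ lie in $[c,1/c]$, all $|\alpha_{0l}|\le1/c$, and Eq.~\eqref{eq:perm} holds uniformly:
\[
\sum_l\norm{(\beta_{0l})_{A_{\pi(l)}^c}}\ge c\quad\text{for every permutation }\pi\ne\mathrm{id}.
\]

\item[B4.] $X$ has a density lying between two positive multiples of a log-concave density. There are nonzero vectors $u_l$ supported in $A_l$ with the following property. If $E_l(a)$ is the event of the form $\{u_l^\top X>t\}$ that has probability $a$, then as $a\downarrow0$,
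\[
\liminf\PP\{\delta=1\mid E_l(a)\}>0,\qquad \PP\{E_l(a)\cap E_j(a)\}=o(a)\quad(l\ne j).
\]
\end{enumerate}

Below, $c$ and $C$ are positive constants independent of $n$, and $\PP_n$ is the empirical mean. Parameters are called \emph{bounded} if $|\alpha_l|$, $\norm{\beta_l}$, $\sigma_l$ and $1/\sigma_l$ are bounded. Under B3 we place all samples on one probability space.

For both error laws, $f$ is unimodal with mode zero, $f(z)\le e^{-|z|}$, and $h^2\bar F$ is bounded. The density of $\widetilde Y$ given $X$ is at most $B=\sum_l1/\sigma_{0l}$. For $S\subset R$, Eq.~\eqref{eq:g} gives
\begin{equation}\label{eq:drop}
g_{\theta,R}\le g_{\theta,R\setminus S}+\delta\sum_{l\in S}f(z_l)/\sigma_l.
\end{equation}
Moreover, for every $k$,
\begin{equation}\label{eq:mom}
\E(|\log g_0|^k\mid X)\le C_k.
\end{equation}
Indeed, $g_0\le B\vee1$, and $\E(\delta g_0^{-1/2}\mid X)\le\int g_0(X,y,1)^{1/2}dy\le4\sum_l\sigma_{0l}^{1/2}$. On $\{\delta=0\}$ we have $g_0\ge g_0(X,\widetilde Y,0)$, and the latter is uniform on $(0,1)$ given $X$.

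\subsection*{A.2 Limit Models and Identifiability}

A pointwise limit of affine functions is finite exactly on an affine subspace, possibly empty, and is affine there. Also $g_\M$ vanishes wherever some $\mu_l=-\infty$. Hence, if $X$ has a density and $D(\M)<\infty$, each location is either affine on $\R^p$ or almost surely $+\infty$. Discarding the latter CFs leaves a nonempty submodel with the same density.

The first lemma adapts the compactification in \citet{tt06}. Pointwise limits of affine functions were studied by \citet{geyer}.

\begin{lemma}\label{lem:compact}
Fix the law of $(X,U)$, let $\theta_{0n}\to\theta_0$, and let $(\theta_n,R)$ be submodels. Along a subsequence, all scales converge in $[0,\infty]$ and all locations converge pointwise in $[-\infty,\infty]$. Let $\M$ consist of the limits of those CFs in $R$ whose limiting scale lies in $(0,\infty)$. Then
\[
\limsup g_{\theta_n,R}\le g_\M\ \text{ a.s.},\qquad
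D(\M)\le\liminf\E_{\theta_{0n}}\log(g_{\theta_{0n}}/g_{\theta_n,R}).
\]
\end{lemma}

\begin{proof}
View the locations as linear forms on $\R^{p+1}$. A bounded sequence of forms has a convergent subsequence. For an unbounded one, choose a subsequence whose norms diverge and whose normalised forms converge. It tends to $\pm\infty$ off the kernel of the limit, and on the kernel we use induction on the dimension.

If $\sigma_l\to\infty$, then $f(z_l)/\sigma_l\to0$. If $\sigma_l\to0$, the same holds unless $Y$ equals the limiting location, which is a null event on $\{\delta=1\}$. Eq.~\eqref{eq:drop} now gives the first inequality.

For the second, put $\rho_n=g_{\theta_n,R}/g_{\theta_{0n}}$, and let $[\,\cdot\,]_M$ denote truncation to $[-M,M]$. We have $\log\rho_n\le[\log\rho_n]_M+e^{-M}\rho_n$ and $\E_{\theta_{0n}}\rho_n\le1$. The true laws converge in total variation by Scheff\'e's lemma. Fatou's lemma therefore gives
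\[
\limsup\E_{\theta_{0n}}\log\rho_n\le\E[\log(g_\M/g_0)]_M+e^{-M}.
\]
Let $M\to\infty$.
\end{proof}

The next lemma builds on classical identifiability results for extremes without covariates \citep{ag,bg}.

\begin{lemma}\label{lem:id}
Suppose that the true slopes are distinct and that (i) or (ii) of Theorem \ref{thm:id} holds.
\begin{enumerate}
\item[(a)] If $g_\M=g_0$ almost surely, then $\M$ has $L$ CFs, and they are a permutation of the true ones.
\item[(b)] For $v\ne0$, the derivative $\dot g_v$ of $g_\theta$ at $\theta_0$ in direction $v$ is not almost surely zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $g_\M=g_0$, respectively $\dot g_v=0$, almost surely. Since $U>-\infty$, for each $x$ in a set $\mathcal X$ of probability one the identity holds at $(x,y,1)$ for all $y$ in a left half-line. Integrating from $-\infty$ and passing to cumulative hazards gives, on this half-line,
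\begin{align}
\sum_{l\in R:\,\mu_l(x)\in\R}H\Big(\frac{y-\mu_l(x)}{\sigma_l}\Big)&=\sum_{l=1}^LH(z_{0l}),\label{eq:ida}\\
\text{respectively}\qquad\sum_{l=1}^L\sigma_{0l}^{-1}h(z_{0l})(\dot\alpha_l+\dot\beta_l^\top x+\dot\sigma_lz_{0l})&=0.\label{eq:idb}
\end{align}
Here $z_{0l}$ is $z_l$ at $\theta_0$, and the dotted quantities are the entries of $v$. In case (i), $\mathcal X$ has positive Lebesgue measure. After removing finitely many hyperplanes, we may assume in that case that only locations affine on $\R^p$ occur in Eq.~\eqref{eq:ida}, and that the values $\mu_{0l}(x)$ are distinct.

Consider normal errors. As $z\to-\infty$, $H(z)\sim f(z)/|z|$ and $h(z)\sim f(z)$. Order the pairs $(\mu,\sigma)$ by decreasing $\sigma$, and then by increasing $\mu$. As $y\to-\infty$, the term of an earlier pair dominates that of a later one by an exponentially large factor. Removing dominant terms in turn shows that the two sides of Eq.~\eqref{eq:ida} have the same multiset of pairs. It also shows that every bracket in Eq.~\eqref{eq:idb} vanishes identically in $y$. For Gumbel errors in case (ii) the same conclusions hold, because $H(z)=h(z)=e^z$ and the $L$ exponents $1/\sigma_{0l}$ are distinct.

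In case (i), one matching permutation works on a set of positive Lebesgue measure. In case (ii), the scales determine the permutation for all $x\in\mathcal X$. In either case the set of such $x$ has affine hull $\R^p$, so the matched locations agree everywhere. Likewise, the vanishing of the brackets gives $v=0$.

There remain Gumbel errors in case (i). Both identities are analytic in $(x,y)$ and hold on a set of positive measure, so they hold everywhere. The $L$ frequency vectors $(-\beta_{0l},1)/\sigma_{0l}$ are distinct. Exponentials with distinct frequencies are linearly independent over the polynomials, which proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Eq.~\eqref{eq:perm} forces distinct slopes, since two equal slopes could be transposed. The permutation in Lemma \ref{lem:id}(a) satisfies $\operatorname{supp}\beta_{0l}\subset A_{\pi(l)}$, so it is the identity and B1 holds. Under second moments $\I$ is finite, by the derivative bounds in A.4, and it is nonsingular by Lemma \ref{lem:id}(b).

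Conversely, let $\pi\ne\mathrm{id}$ violate Eq.~\eqref{eq:perm}. Moving each true CF $l$ to position $\pi(l)$ preserves the law of $O$. If the resulting parameter differs from $\theta_0$, then B1 fails. Otherwise two true CFs coincide. Their intercepts then have equal scores, and B2 fails.
\end{proof}

Under B3 we reduce population quantities to a fixed dimension. Given $\theta_n$, choose $2L$ linear forms $X'\sim\mathcal N(0,I_{2L})$ in $X$ whose span contains all $\beta_{0l}^\top X$ and $\beta_{nl}^\top X$. Expectations of functions of $g_0$ and $g_{\theta_n,R}$ can then be computed in the \emph{reference model}, which has covariate $X'$ and full index sets. Distances between the parameters change by bounded factors only. Applying B3 to transpositions gives $\norm{\beta_{0l}-\beta_{0j}}\ge c/2$ for $l\ne j$. Along a subsequence, the true reference parameters thus converge to some $\theta^*$ with distinct slopes. Lemma \ref{lem:compact} then supplies a limit model $\M$, whose divergence $D(\M)$ is computed under $\theta^*$.

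\begin{lemma}\label{lem:ref}
In this setting, $\E\log g_0\to\E_{\theta^*}\log g_{\theta^*}$, and the following statements hold.
\begin{enumerate}
\item[(a)] If $D(\M)<\infty$, there is a nonempty set $R'$ of CFs of $\M$ such that the submodels $(\theta_n,R')$ are bounded, the variables $\log g_{\theta_n,R'}$ are uniformly integrable, and $D(\theta_n,R')\to D(\M)$.
\item[(b)] If $D(\M)=0$, then $R'=[L]$ and $\norm{\theta_n-\theta_0}\to0$.
\item[(c)] For $\emptyset\ne S\ne[L]$ we have $K_S\asymp1$. Consequently $c_*\asymp1/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $Y\le\widetilde Y\le C(1+\norm{X'}+\epsilon_1^+)$ and $|\widetilde Y|\le C(1+\norm{X'}+\max_l|\epsilon_l|)$. Both $-\log f(z)$ and $H(z)$ are at most $C(1+z^2)+e^z$, and $H$ is increasing. Hence bounded nonempty submodels satisfy
\[
|\log g_{\theta,R'}(O)|\le C\Big(1+\sum_l\epsilon_l^2\Big)\exp\{C(\norm{X'}+\epsilon_1^+)\},
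\]
and the right side is integrable. Generate all reference models from the same $X'$, errors and $U$. The observations then converge almost surely, and dominated convergence gives the first assertion. It also gives (a), with $R'$ the set of CFs of $\M$ that have affine locations.

In (b), Lemma \ref{lem:id}(a) gives $R'=[L]$ and a permutation $\pi$ such that the distance between CF $\pi(l)$ of $\theta_n$ and true CF $l$ tends to zero. The last part of B3 forces $\pi=\mathrm{id}$.

For (c), deleting $S$ from the true model gives $K_S\le C$ by the same envelope. If $K_S\to0$ along a subsequence, apply Lemma \ref{lem:compact} to nearly minimising submodels. This gives $D(\M)=0$ with fewer than $L$ CFs, contradicting (b). Finally, $d_S\le d$ and $\max_lq_l\ge d/L$.
\end{proof}

\subsection*{A.3 Technical Proofs for Consistency}

We first bound the gain from a collapsing CF. Counting observations near a narrow component is the approach of \citet{tt06} and \citet{ctz}. Here we need the exact leading coefficient $q_l$, uniformly in the dimension and the covariate law.

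\begin{lemma}\label{lem:spike}
Assume B1 or B3, and let $\varepsilon,\omega\in(0,1)$. There is $s>0$ such that, almost surely for all large $n$,
\[
\sum_{i=1}^n\delta_i\log\Big\{1+\frac1{\omega\sigma}f\Big(\frac{Y_i-\mu(X_i)}\sigma\Big)\Big\}\le(1+2\varepsilon)q_l\log\frac1\sigma+3\varepsilon n
\]
for all $l$, all $\sigma\le s$ and all affine functions $\mu$ of $x_{A_l}$.
\end{lemma}

\begin{proof}
Write $q=q_l$. For a positive integer $u$, let $N(u)$ be the maximum over $\mu$ of the number of $i$ with $|\widetilde Y_i-\mu(X_i)|\le e^{-u/2}$. Put $m=\lceil(1+\varepsilon)q+\varepsilon n/u\rceil$ and $j=m-q$, so that $j\ge\varepsilon m/2$.

Condition on the covariates and fix a set $J$ of $m$ indices. The vectors $(\mu(X_i))_{i\in J}$ form a space of dimension at most $q$. Project $(\widetilde Y_i)_{i\in J}$ onto a $j$-dimensional space orthogonal to it. If one $\mu$ fits all of $J$ to within $e^{-u/2}$, the projection has norm at most $e^{-u/2}\sqrt m$. By \citet[Theorem 1.1]{rv}, a $j$-dimensional orthogonal projection of independent variables with densities at most $B$ has density at most $(CB)^j$. A ball of radius $r$ in $\R^j$ has volume at most $(Cr/\sqrt j)^j$. Thus, for $u\ge u_0(\varepsilon)$,
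\[
\PP\{N(u)\ge m\}\le\binom nm\big(CBe^{-u/2}\sqrt{m/j}\big)^j
\le\Big(\frac{eu}\varepsilon\Big)^m(C_\varepsilon e^{-u/2})^{\varepsilon m/2}\le e^{-\varepsilon mu/8}.
\]
Since $mu\ge u+\varepsilon n$, this is summable over $u$ and $n$. Almost surely, therefore, $N(u)\le(1+\varepsilon)q+\varepsilon n/u$ for all large $n$ and all $u\ge u_0$.

Take $u=\lfloor\log(1/\sigma)\rfloor$. A failure within $e^{-u/2}$ of $\mu$ contributes at most $\log\{1+1/(\omega\sigma)\}$, which is $(1+o(1))u$ as $\sigma\downarrow0$. Any other observation contributes at most $(\omega\sigma)^{-1}\exp(-\sigma^{-1/2})$, which is below $\varepsilon$ for small $\sigma$. Adding these bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:ulln}
Assume B1 or B3, and let $s,\omega>0$. Almost surely, $(\PP_n-\E)\log g_0\to0$, and $(\PP_n-\E)\log(g_{\theta,R}\vee\omega)\to0$ uniformly over submodels whose scales are at least $s$.
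\end{lemma}

\begin{proof}
The first claim follows from Eq.~\eqref{eq:mom} with $k=4$ and the Borel--Cantelli lemma.

For the second, $\log(g_{\theta,R}\vee\omega)$ is a bounded Lipschitz function of the bounded quantities $1/\sigma_l$, $\bar F(z_l)$, $f(z_l\wedge0)$ and $f(z_l\vee0)$. The last three are monotone transforms of $z_l$, which ranges in a vector space of dimension $q_l+1$. They therefore form VC-subgraph classes of index at most $q_l+3$. The logarithm of the uniform $L_2$ covering number of the whole class at radius $r$ is thus at most $Cd\log(C/r)$, and the expected supremum is at most $C\sqrt{d/n}$ \citep[Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1]{vw}. The bounded differences inequality and the Borel--Cantelli lemma finish the proof.
\end{proof}

\begin{proof}[Proof of consistency in Theorems \ref{thm:fixed} and \ref{thm:grow}]
We first show that $c_*>0$ under B1. Suppose that $K_S=0$ for a nonempty $S$, and take limit models without $S$ for which $D(\M)\to0$. The ratios $\rho=g_\M/g_0$ satisfy $\E(\rho-1-\log\rho)\le D(\M)$, so they tend to one in probability. Each $g_\M$ is a pointwise limit of submodel densities. Hence some sequence of submodels without $S$ has densities converging almost surely to $g_0$. Lemma \ref{lem:compact} gives a limit model without $S$ whose density is at least $g_0$, and therefore equal to it. This contradicts B1. Under B3, the order of $c_*$ is given by Lemma \ref{lem:ref}(c).

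The remaining argument follows the method of \citet{wald}. Fix an outcome on which Lemmas \ref{lem:spike} and \ref{lem:ulln} hold for all rational values of their constants. Take any $\theta_n\in\Theta_n$ with $\ell_n(\theta_n)\ge\ell_n(\theta_0)-1$. From an arbitrary subsequence extract a further one with limit model $\M$, using the reference model under B3. Let $S$ be the set of CFs whose scales tend to zero. By the hypothesis on $\varsigma_n$, we may assume that
\[
n^{-1}d_S\log^+(1/\varsigma_n)\to\kappa<\infty.
\]
Eq.~\eqref{eq:drop} implies
\[
g_{\theta_n}\le(g_{\theta_n,S^c}\vee\omega)\prod_{l\in S}\Big\{1+\frac{\delta f(z_l)}{\omega\sigma_{nl}}\Big\}.
\]
Taking logarithms, averaging and applying the two lemmas, we obtain
\[
\E\log g_0\le\E\log(g_{\theta_n,S^c}\vee\omega)+(1+2\varepsilon)\kappa+3L\varepsilon+o(1).
\]
The integrand on the right is bounded, and $\limsup g_{\theta_n,S^c}\le g_\M$ by Lemma \ref{lem:compact}. Let $n\to\infty$ and apply Fatou's lemma. Under B3, use also the first assertion of Lemma \ref{lem:ref} and the convergence of the true reference laws in total variation. Letting $\varepsilon,\omega\downarrow0$ then gives
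\begin{equation}\label{eq:key}
D(\M)\le\kappa.
\end{equation}

Suppose that $S\ne\emptyset$. Under B1 we have $\kappa<d_Sc_*\le K_S\le D(\M)$, contradicting Eq.~\eqref{eq:key}. Under B3, Eq.~\eqref{eq:key} and Lemma \ref{lem:ref}(a) give $S\ne[L]$ and $D(\M)\ge\limsup K_S$. But $\kappa\le\rho\limsup K_S$ for some $\rho<1$, and $\limsup K_S>0$, which is again a contradiction.

Hence $S=\emptyset$, so $\kappa=0$ and $D(\M)=0$. By B1 or Lemma \ref{lem:ref}(b), $\norm{\theta_n-\theta_0}\to0$ along the extracted subsequence, and therefore along the whole sequence. Thus the closed nonempty set $\{\theta\in\Theta_n:\ell_n(\theta)\ge\ell_n(\theta_0)-1\}$ eventually lies in any given ball about $\theta_0$. This proves consistency, and shows that the maximum is eventually attained at an interior point.

If the maximisation is instead over a fixed compact set, then $S$ is empty and $\M$ is a point of that set. Identifiability within the set then suffices.
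\end{proof}

\subsection*{A.4 Technical Proofs for Rates and Asymptotic Normality}

We now complete the proofs of Theorems \ref{thm:fixed} and \ref{thm:grow}. With only second moments, $\E\log g_\theta$ may equal $-\infty$ arbitrarily near $\theta_0$. We therefore use the standard modified criterion
\[
m_\theta=\log\{(g_\theta+g_0)/(2g_0)\};
\]
see \citet[Section 3.4.1]{vw}.

\medskip\noindent\emph{Step 1: derivative bounds.}
The density depends on $\theta$ through $w=(\mu_l(X),\sigma_l)_{l\le L}=\sX\theta$, where $\sX$ is a matrix with $2L$ rows. Its Frobenius norm satisfies $\norm\sX^2=\sum_l(2+\norm{X_{A_l}}^2)$, so $\E\norm\sX^2\le Cd$. Let $\nabla$ denote differentiation in $w$, with the scales in a fixed compact subset of $(0,\infty)$ and the locations unrestricted.

For $\psi\in\{\log f,\log\bar F\}$ and $1\le j\le3$, direct differentiation gives
\[
(1+|z|)^j|\psi^{(j)}(z)|\le C\{1+|\psi(z)|\}^4.
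\]
For the normal survival function this uses $h'=h(h-z)$, together with $h\le1+z$ and $H\ge z^2/2$ on $z\ge0$. Since $\psi\le0$, each product $t$ in Eq.~\eqref{eq:g} satisfies $\norm{\nabla^jt}\le Ct(1+|\log t|)^{12}$. On bounded intervals, the right side is comparable to an increasing function of $t$. Hence
\begin{equation}\label{eq:der}
\norm{\nabla^jg}\le Cg(1+|\log g|)^{12},\qquad1\le j\le3.
\end{equation}
Put $\Psi=C(1+|\log g_0|)^{36}$ with $C$ large. By Eq.~\eqref{eq:mom}, each moment of $\Psi$ given $X$ is bounded. Treating $g\ge g_0$ and $g<g_0$ separately in Eq.~\eqref{eq:der} gives $\norm{\nabla g}/(g+g_0)\le\Psi$. Thus
\begin{equation}\label{eq:lip}
|m_\theta-m_{\theta'}|\le\Psi\norm{\sX(\theta-\theta')}.
\end{equation}
We also have
\begin{equation}\label{eq:local}
\norm{\nabla^j\log g_\theta}\le\Psi\quad(1\le j\le3)\qquad\text{whenever }\Psi\norm{\sX(\theta-\theta_0)}\le1.
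\end{equation}
Indeed, the bound holds as long as $|\log g_\theta-\log g_0|\le2$, and the case $j=1$ shows that the segment from $\theta_0$ cannot leave that region.

In particular, the score $\dot\ell=\sX^\top\nabla\log g_0$ is square integrable. For fixed $X$, Eq.~\eqref{eq:der} justifies differentiating the total conditional probability twice under the integral. Hence $\E\dot\ell=0$ and the expected Hessian is $-\I$.

\medskip\noindent\emph{Step 2: the rate.}
There are $c,r_0>0$ such that, for large $n$,
\begin{equation}\label{eq:curv}
\lambda_{\min}(\I)\ge c,\qquad\int|g_\theta-g_0|\,d\nu\ge c\norm{\theta-\theta_0}\quad\text{if }\norm{\theta-\theta_0}\le r_0.
\end{equation}
Otherwise, take violating unit directions and pass to a limit $v\ne0$, working in the reference model under B3. Fatou's lemma gives $\dot g_v=0$ almost surely, contrary to B2 or Lemma \ref{lem:id}(b). Pinsker's inequality now yields $\E m_\theta\le-c\norm{\theta-\theta_0}^2$ on this ball.

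Let $\zeta_i$ be independent $\mathcal N(0,I_{2L})$ vectors. Gaussian symmetrisation, Eq.~\eqref{eq:lip} and the Sudakov--Fernique inequality give, for $r\le r_0$,
\[
\E\sup_{\norm{\theta-\theta_0}\le r}(\PP_n-\E)m_\theta\le\frac{Cr}n\,\E\Big\lVert\sum_i\Psi_i\sX_i^\top\zeta_i\Big\rVert\le Cr\sqrt{d/n}.
\]
When $\widehat\theta_n$ is a maximiser, concavity of the logarithm gives $\PP_nm_{\widehat\theta_n}\ge0$. Write $\Delta=\widehat\theta_n-\theta_0$. By Markov's inequality, the probability that $\widehat\theta_n$ is a maximiser and $r<\norm\Delta\le\min(2r,r_0)$ is at most $Cr^{-1}\sqrt{d/n}$. Sum over $r=2^kM\sqrt{d/n}$, $k\ge0$, use consistency, and let $M\to\infty$. This gives $\norm\Delta=O_p(\sqrt{d/n})$.

\medskip\noindent\emph{Step 3: normality in fixed dimension.}
Let $\mathcal H_0$ be the Hessian of $\ell_n/n$ at $\theta_0$, and $\overline{\mathcal H}$ its average over the segment from $\theta_0$ to $\widehat\theta_n$. With probability tending to one,
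\begin{equation}\label{eq:score}
\PP_n\dot\ell+\overline{\mathcal H}\Delta=0.
\end{equation}
Since $\Psi\norm\sX$ is square integrable, $\max_i\Psi_i\norm{\sX_i}=o_p(\sqrt n)$. So, with probability tending to one, Eq.~\eqref{eq:local} applies to every observation along the segment. Let $G_r$ be the largest change in the Hessian of $\log g_\theta(O)$ over $\norm{\theta-\theta_0}\le\min\{r,1/(\Psi\norm\sX)\}$. Then $G_r\le2\Psi\norm\sX^2$, and $\E G_r\to0$ as $r\downarrow0$ by dominated convergence. For each $r>0$ we have $\norm{\overline{\mathcal H}-\mathcal H_0}\le\PP_nG_r$ with probability tending to one. Hence $\overline{\mathcal H}\to-\I$ in probability. Eq.~\eqref{eq:score} and the central limit theorem prove Theorem \ref{thm:fixed}.

\medskip\noindent\emph{Step 4: normality in growing dimension.}
Put $u=\I^{-1}v_n/(v_n^\top\I^{-1}v_n)^{1/2}$. Then $u^\top\I u=1$, and $\norm u\le C$ by Eq.~\eqref{eq:curv}. The variables $\Psi$, $\norm{\sX u}$ and $\norm\sX/\sqrt d$ have bounded moments of every order, so their sample maxima are $O_p(n^\varepsilon)$ for every $\varepsilon>0$. Choose $2\varepsilon<1/2-a$. Then $\max_i\Psi_i\norm{\sX_i\Delta}=O_p(n^{2\varepsilon}d/\sqrt n)=o_p(1)$, and Eq.~\eqref{eq:local} again applies. The operator norm of $\PP_n\sX^\top\sX$ is $O_p(1)$, since $X$ is Gaussian and $d=o(n)$. The bound on third derivatives gives
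\[
|u^\top(\overline{\mathcal H}-\mathcal H_0)\Delta|\le\max_i(\Psi_i\norm{\sX_iu})\,\PP_n\norm{\sX\Delta}^2=O_p(n^{2\varepsilon}d/n).
\]
Also $\E\norm{(\mathcal H_0+\I)u}^2\le n^{-1}\E(\Psi^2\norm\sX^2\norm{\sX u}^2)\le Cd/n$, so $u^\top(\mathcal H_0+\I)\Delta=O_p(d/n)$. Both terms are $o_p(n^{-1/2})$. Eq.~\eqref{eq:score} therefore gives
\[
\sqrt n\,u^\top\I\Delta=\sqrt n\,\PP_nu^\top\dot\ell+o_p(1).
\]
The summands have mean zero, variance one and bounded third absolute moments. Lyapunov's theorem proves Theorem \ref{thm:grow}.\qed

\subsection*{A.5 Technical Proofs for Sharpness}

A \emph{contact set} for CF $l$ is a set $J_l$ of uncensored observations such that some affine function $a_l$ of $x_{A_l}$ satisfies $a_l(X_i)\ge Y_i$ for all $i$, with equality on $J_l$. We need large contact sets for several CFs at once. In fixed dimension we place points in caps of probability $1/n$, a device from the study of random polytopes \citep[see][]{bv}.

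\begin{lemma}\label{lem:facet}
Assume B1 and B4. Every subsequence has a further subsequence along which, with probability bounded away from zero, there are disjoint contact sets of sizes $q_1,\dots,q_L$.
\end{lemma}

\begin{proof}
\emph{Step 1: coordinates in a cap.}
Fix $l$, and write $q=q_l$ and $E=E_l(1/n)$. By B4, along a subsequence there is a CF $j$ such that $V=\mu_{0j}(X)+\sigma_{0j}\epsilon_j$ satisfies
\[
\PP(E,\ \delta=1,\ Y=V)\ge c/n.
\]
Note that always $Y\le V$. Linear images preserve log-concavity, so $(X_{A_l},V)$ has a density between two positive multiples of a log-concave density $\rho$ on $\R^q$.

Condition $\rho$ on the half-space defining $E$. Under this law, centre the coordinates and apply the Gram--Schmidt procedure, starting with $u_l^\top X$ and ending with $V$. We obtain affine coordinates $w$, depending on $n$, with conditional mean zero and identity covariance. In these coordinates $E=\{w_1>t_n\}$, and only $w_q$ involves $V$, with a positive coefficient. Let $\rho_n$ be $\rho$ in these coordinates, rescaled to have mass one on $E$. The density of $w$ is at most $C\rho_n/n$.

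There are positive $a,r,A,b$, depending only on $q$, such that every log-concave probability density with mean zero and identity covariance is at least $a$ on $\{\norm w\le r\}$ and at most $Ae^{-b\norm w}$ everywhere \citep{lv,ks}. This applies to $\rho_n$ on $E$, and in particular $t_n\le-r$. If $w_1<-r/2$, put $\tau=r/(2|w_1|)$. Then $\tau w\in E$, and log-concavity gives $\rho_n(w)\le\rho_n(0)\{\rho_n(\tau w)/\rho_n(0)\}^{1/\tau}$. Hence, on all of $\R^q$,
\begin{equation}\label{eq:cap}
\rho_n(w)\le A\exp(C_1w_1^--b\norm w),\qquad C_1=(2/r)\log(A/a).
\end{equation}

\emph{Step 2: steep hyperplanes.}
Fix $\gamma\in(0,1)$ with $C_1\gamma\le b/2$. Call a $q$-tuple of points \emph{steep} if it is affinely independent and its hyperplane has a unit normal $e$ with $e_q>0$ and $\norm{e-(1,0,\dots,0)}<\gamma$. Since $q\ge2$, steep tuples form a nonempty open set. This set is invariant under translations and dilations.

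The measures $Q_n=n\PP(w\in\cdot\,,E,\delta=1,Y=V)$ have mass at least $c$ and densities at most $Ce^{-b\norm w}$. Along a subsequence they converge weakly to a nonzero absolutely continuous measure $Q$. Choose $q$ balls whose product consists of steep tuples, and shrink them jointly towards a Lebesgue density point of $\{dQ/dw>0\}$. Eventually each ball has positive $Q$-measure. Thus, for some $M$, the open set $\mathcal T_l$ of steep tuples in $\{\norm w<M\}$ satisfies
\begin{equation}\label{eq:steep}
\liminf Q_n^{\otimes q}(\mathcal T_l)>0.
\end{equation}
The hyperplane of such a tuple is the graph of an affine function of $x_{A_l}$. The closed half-space above it lies in $F_l=\{w_1\ge-M-\gamma\norm w\}$.

\emph{Step 3: all CFs together.}
Carry out this construction for each $l$, and regard $F_l$ as an event for one observation. By Eq.~\eqref{eq:cap}, the density of $w$ on $F_l$ is at most $Cn^{-1}e^{-b\norm w/2}$. Hence $\PP(F_l)\le C/n$. Moreover, for each $\varepsilon>0$, all but probability $\varepsilon/n$ of $F_l$ lies in an event $\{w_1\ge-M'\}$ with $M'$ fixed. This is an upper tail event of $u_l^\top X$, and it has probability $O(1/n)$ by Eq.~\eqref{eq:cap}. So B4 gives $\PP\{E_k(1/n)\cap F_l\}=o(1/n)$ for $k\ne l$. Consequently Eq.~\eqref{eq:steep} remains true if observations in $\bigcup_{k\ne l}F_k$ are excluded from $Q_n$.

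Fix disjoint index sets $J_l$ of sizes $q_l$. For each $l$, require that the observations in $J_l$ belong to the event defining this restricted $Q_n$ and form a tuple in $\mathcal T_l$. Require also that the other $n-d$ observations avoid every $F_l$. These requirements hold with probability at least $cn^{-d}(1-C/n)^{n-d}$. They make each $J_l$ a contact set, because $Y_i\le V_i$ for all $i$. Different choices of $(J_l)$ give disjoint events, since $J_l$ is the set of observations in $F_l$. There are at least $cn^d$ choices, which proves the lemma.
\end{proof}

In growing dimension we use the covariate directions that do not affect survival.

\begin{lemma}\label{lem:face}
Under B3 there are contact sets with $|J_l|\le q_l$ and $|\bigcup_{l\in S}J_l|=(1-o_p(1))d_S$ for every nonempty $S$.
\end{lemma}

\begin{proof}
Orthogonality of linear forms in $X$ refers to covariance. For large $n$, choose orthonormal forms $e_1,\dots,e_L$, orthogonal to every $\beta_{0j}^\top X$, with $e_l$ involving only $X_{A_l}$. Put
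\[
\xi^{(l)}=\frac{\sqrt3}2e_l-\frac{\beta_{0l}^\top X}{2(\beta_{0l}^\top\Sigma\beta_{0l})^{1/2}}.
\]
These variables are standard normal, with pairwise correlations at most $1/4$.

Fix $l$ and write $\xi=\xi^{(l)}$. Let $Z$ consist of $m=p_l-L-1$ orthonormal forms in $X_{A_l}$ that are orthogonal to $e_l$ and to every $\beta_{0j}^\top X$. Then $Z$ is independent of $(\xi,Y,\delta)$. Set $t=\{2\log(n/m)\}^{1/2}\to\infty$, $\varepsilon=10^{-5}$ and
\[
r_i=\xi_i-(1+\varepsilon)t,\qquad\mathcal P=\{\gamma\in\R^m:\gamma^\top Z_i\ge r_i\text{ for all }i\}.
\]
The assertions in the following steps hold with probability tending to one.

\emph{Step 1: $\mathcal P$ is nonempty.}
By Farkas' lemma, it suffices that the kernel of the $m\times n$ matrix $(Z_1,\dots,Z_n)$ misses
\[
\Omega=\{\lambda\in[0,\infty)^n:\norm\lambda=1,\ \lambda^\top r\ge0\}.
\]
Condition on the $\xi_i$, and suppose that $\Omega$ is nonempty. Its Gaussian width is $W=\E_\zeta\sup_{\lambda\in\Omega}\lambda^\top\zeta$, where $\zeta\sim\mathcal N(0,I_n)$. The escape theorem of \citet{gordon} states, in particular, that the kernel of a standard Gaussian $m\times n$ matrix misses $\Omega$ with probability tending to one if $m\to\infty$ and $W=o(\sqrt m)$.

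For any $\tau>0$ we have $\lambda^\top\zeta\le\lambda^\top(\zeta+\tau r)$ on $\Omega$, so $W^2\le\sum_i\E_\zeta(\zeta_i+\tau r_i)_+^2$. The mean of this sum is at most
\[
(1+\tau^2)\,n\,(m/n)^{\tau^2(1+\varepsilon)^2/(1+\tau^2)}.
\]
For a large fixed $\tau$ the exponent exceeds one. Thus $W^2=o_p(m)$, as required.

\emph{Step 2: every $\gamma\in\mathcal P$ has $\norm\gamma\le4\sqrt\varepsilon$.}
The set $I=\{i:\xi_i>(1-\varepsilon)t\}$ has expected size $m(n/m)^{2\varepsilon-\varepsilon^2+o(1)}$, so $|I|\ge m(n/m)^\varepsilon$. Half-spaces in $\R^m$ have VC dimension $m+1$. The empirical measure of $(Z_i)_{i\in I}$ therefore approximates their probabilities uniformly to within $O_p\{(m/n)^{\varepsilon/2}\}$. A half-space at distance $\sqrt\varepsilon\,t/2$ from the origin has the larger probability $(m/n)^{\varepsilon/4+o(1)}$. Hence, for every $\gamma$, some $i\in I$ satisfies $\gamma^\top Z_i\le-\norm\gamma\sqrt\varepsilon\,t/2$. Since $r_i>-2\varepsilon t$ on $I$, the claim follows.

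\emph{Step 3: a supporting hyperplane.}
Let $\gamma$ be the lexicographically first vertex of the polytope $\mathcal P$, and let $J$ be its set of active constraints. Since $r$ has a density given the $Z_i$, almost surely no $m+1$ constraints are active together. So $|J|=m$, and $(Z_i)_{i\in J}$ is a basis of $\R^m$. Choose $\gamma'$ with $\gamma'^\top Z_i=Y_i$ on $J$. For large $M$, the affine function
\[
a_l=\gamma'^\top Z+M\{\gamma^\top Z-\xi+(1+\varepsilon)t\}
\]
of $X_{A_l}$ is at least $Y_i$ at every observation, with equality on $J$.

\emph{Step 4: most of $J$ is uncensored.}
Fix $a\in(0,1)$ and put $s=\lceil am\rceil$. If $i\in J$ and $\xi_i\le0.9t$, then $|\gamma^\top Z_i|\ge t/10$. Since $\norm\gamma<1/70$, any $s$ such indices would give an $s\times m$ matrix, with rows $Z_i^\top$, of operator norm at least $7t\sqrt s$. A standard Gaussian $s\times m$ matrix has norm above $\sqrt s+\sqrt m+v$ with probability at most $e^{-v^2/2}$ \citep[Theorem II.13]{ds}. Take $v=2t\sqrt s$, and note that $\log\binom ns\le s\{t^2/2+\log(e/a)\}$. By a union bound, all these matrices have norm at most $3t\sqrt s$. Since $a$ is arbitrary, only $o_p(m)$ members of $J$ have $\xi_i\le0.9t$.

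The set $J$ is determined by $(\xi_i,Z_i)_{i\le n}$. Given these variables, $\beta_{0l}^\top X_i$ is normal with bounded variance, and its mean is at most $-ct$ if $\xi_i>0.9t$. The conditional probability that $\delta_i=0$ therefore tends to zero uniformly over such $i$. By Markov's inequality, the contact set
\[
J_l=\{i\in J:\xi_i>0.9t,\ \delta_i=1\}
\]
has size $(1-o_p(1))q_l$.

\emph{Step 5: overlaps are negligible.}
For $l\ne j$, let $m$ be the larger of the two dimensions and $t$ the corresponding, smaller threshold. Since $\operatorname{Var}(\xi^{(l)}+\xi^{(j)})\le5/2$,
\[
\E|J_l\cap J_j|\le n\PP(\xi^{(l)}+\xi^{(j)}>1.8t)\le n(m/n)^{1.296}=o(q_l+q_j).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Along a subsequence, there are a fixed nonempty $S\ne[L]$ and $\gamma>0$ such that
\[
d_S\log(1/\varsigma_n)\ge(1+\gamma)nK_S.
\]
Here $K_S$ is bounded away from zero and infinity, and $\varsigma_n\to0$. Along a further subsequence, choose bounded submodels $(\theta_n,R)$ with $R\cap S=\emptyset$, with $D(\theta_n,R)\le(1+\gamma/2)K_S$, and with $\log g_{\theta_n,R}$ uniformly integrable. Under B1 and B4 one fixed submodel will do. Under B3, apply Lemmas \ref{lem:compact} and \ref{lem:ref}(a) to nearly minimising submodels.

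Work on the event supplied by Lemma \ref{lem:facet} or \ref{lem:face}, and put $J=\bigcup_{l\in S}J_l$. Fix $M>0$, and complete the submodel to a point $\widetilde\theta_n\in\Theta_n$ as follows. Each added CF has scale $\varsigma_n$. Its location is $a_l+M\varsigma_n$ if $l\in S$, and the constant $\max_iY_i+M\varsigma_n$ otherwise. Every added CF then has $z_l\le-M$ at every observation, and a CF $l\in S$ has $z_l=-M$ on $J_l$. Therefore
\[
\frac{g_{\widetilde\theta_n}(O_i)}{g_{\theta_n,R}(O_i)}\ge\bar F(-M)^L\times
\begin{cases}1,&i\notin J,\\ h(-M)/(\varsigma_n\lambda_i),&i\in J,\end{cases}
\]
where $\lambda_i=\sum_{l\in R}h(z_l)/\sigma_{nl}$ is the hazard of the submodel at $O_i$. Since $h^2\bar F$ is bounded, $\lambda_ig_{\theta_n,R}(O_i)\le C$ for $i\in J$. Uniform integrability and $|J|\le d=o(n)$ now give $\sum_{i\in J}\log^+\lambda_i=o_p(n)$. Together with the weak law of large numbers, this yields
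\[
n^{-1}\{\ell_n(\widetilde\theta_n)-\ell_n(\theta_0)\}\ge\gamma K_S/2+L\log\bar F(-M)-o_p(1).
\]
Take $M$ large. For some $c'>0$, it follows that $\ell_n(\widehat\theta_n)-\ell_n(\theta_0)\ge c'n$ with probability bounded away from zero. Under B3 this probability tends to one.

No parameter with all scales at least $s$ achieves such a gain. Indeed,
\[
(g_\theta\vee\omega)/g_0\le(g_\theta/g_0+\sqrt\omega)(1+\sqrt\omega/g_0).
\]
By Lemma \ref{lem:ulln} and Jensen's inequality, uniformly over those parameters,
\[
n^{-1}\{\ell_n(\theta)-\ell_n(\theta_0)\}\le\log(1+\sqrt\omega)+\E\log(1+\sqrt\omega/g_0)+o_p(1).
\]
By Eq.~\eqref{eq:mom}, the first two terms tend to zero as $\omega\downarrow0$, uniformly in $n$. Hence $\min_l\widehat\sigma_l<s$ on the preceding event, apart from a set of vanishing probability.
\end{proof}

\end{document}
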